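# Sequential Fair Allocation under a Mileage Cap: A Sharp Threshold at Twice the Shortest Tour

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequential fair allocation by a vehicle with limited mileage. A truck carries a divisible resource to $N$ locations in a symmetric metric space, learns each demand only when it stops there, and maximizes the expected minimum fill rate. For a prescribed visiting order, the best possible guarantee is known to be a $1/N$ fraction of the hindsight optimum. We let the planner choose the order, provided that on every sample path the route is at most $\alpha$ times as long as the shortest tour. We show that $\alpha=2$ is a sharp threshold. For every $\alpha>2$, a randomized policy with no distributional information earns a constant fraction of the hindsight optimum on every demand vector fixed in advance. For every $\alpha<2$, no such guarantee is possible, even for independent demands with known distributions. The optimal worst-case ratio is $\Theta(1/N)$ at $\alpha=1$ and $2^{-\Theta(\log^*N)}$ for each fixed $1<\alpha<2$. Adapting the route to observed demand is essential: routes chosen before departure need $\alpha=\Theta(\log\log N)$ for a constant guarantee. The boundary case $\alpha=2$ remains open.

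**Keywords:** Sequential Fair Allocation, Vehicle Routing, Max-Min Fairness, Competitive Analysis, Adaptivity Gap

## 1. Introduction

A mobile food pantry leaves its depot with a fixed load and serves a list of agencies. The need at each agency becomes known on arrival, and food that has been handed out cannot be recovered. A standard measure of success is the fill rate of the worst-served agency (Lien et al. 2014, Manshadi et al. 2023). In a prescribed order this objective is very hard to protect. Even with independent demands from known distributions, the best policy may earn only a $1/N$ fraction of what is possible in hindsight (Dütting et al. 2026).

The planner, however, usually controls the order. Gao, Iravani and Sinclair (2026) optimize routing and allocation jointly, with both static and dynamic routes. In their experiments, most of the improvement in fairness comes from routing. Their model allows every order at no charge, whereas a real route must fit within a driver's shift. The difference can be large. For equally spaced agencies on a ring road, a typical order is about $N/4$ times as long as the shortest tour.

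This leads to the following questions:

> *How far must the truck drive to guarantee a constant fraction of the hindsight-optimal minimum fill rate? Can the route be fixed before departure, or must it respond to the demands observed?*

### 1.1 Main Contributions

We add one constraint to the ex-post model of Gao et al. (2026): the route may never exceed $\alpha$ times the shortest tour. We call $\alpha$ the *stretch*. The table gives the optimal worst-case ratio to the hindsight optimum, for fixed $\alpha$ as $N$ grows.

| Stretch | Dynamic routes | Static routes |
|---|---|---|
| $\alpha=1$ | $\Theta(1/N)$ | $\Theta(1/N)$ |
| $1<\alpha<2$ | $2^{-\Theta(\log^*N)}$ | $O(1/\log\log N)$ |
| $\alpha>2$ | $\Theta(1)$ | $\Theta(1/\log\log N)$ |

All our policies work in every symmetric metric and use no information about demand beyond what they observe. All our impossibility results hold on a circle, with independent demands from known distributions. The same rates therefore apply to correlated demands and to unknown distributions.

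**A Constant Guarantee.** With stretch $2+\varepsilon$, for $0<\varepsilon\le1$, a randomized dynamic policy earns an $\Omega(\varepsilon)$ fraction of the hindsight optimum (Theorem 1). Its main component is a recursive sampling procedure that spends extra mileage only where demand turns out to be larger than what it has already seen.

**A Sharp Threshold.** No policy with stretch below two has a constant guarantee (Theorem 2). The loss grows extremely slowly, and a second policy matches it up to the constant in the exponent (Theorem 3). Thus any fixed slack over the shortest tour removes almost all of the factor $N$, and stretch above two removes the rest.

**The Value of Dynamic Routing.** For static routes, stretch $\Theta(\log\log N)$ is necessary and sufficient for a constant guarantee (Theorem 4). Under every fixed cap $\alpha>1$, the gap between the best dynamic and the best static policy is unbounded, even for independent demands (Corollary 1).

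**Paper Organization.** Section 2 presents the model and basic tools. Sections 3 and 4 treat dynamic and static routes, and Section 5 concludes. Complete proofs are in the appendices.

### 1.2 Related Work

**Sequential Fair Allocation.** Lien et al. (2014) introduced the problem, and Balcik et al. (2014) extended it to several vehicles. Manshadi et al. (2023) give tight guarantees for a prescribed order, relative to a benchmark based on expected total demand. That benchmark can be far below the expected hindsight optimum. Against the latter, Dütting et al. (2026) prove that the optimal ratio in a prescribed order is $1/N$. Their values correspond to reciprocals of our demands.

**Fairness and Routing.** Gao et al. (2026) establish threshold structure for allocations along a fixed route. They also show, for certain two-node instances under a proportional allocation rule, that nodes should be visited in decreasing coefficient of variation. Eisenhandler and Tzur (2019) combine equity with a travel limit for deterministic demands. Ma et al. (2025) observe that reversing a route costs no mileage, whereas a uniformly random order does. They use the two directions to improve *ex-ante* service guarantees. To our knowledge, the trade-off between route length and the *ex-post* guarantee has not been determined before.

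**Restricted Orders in Optimal Stopping.** Arsenis et al. (2021) study prophet inequalities with few permitted orders, and Kesselheim et al. (2015) study secretary problems with non-uniform random orders. Neither restriction is geometric. Hill (1983) shows that choosing the order adaptively does not help in classical optimal stopping with independent values, in contrast to Corollary 1.

**Techniques.** We use several known ideas. Calibrating on a random sample goes back to the secretary problem (Dynkin 1963), and Lemma 1 is an elementary sampling bound in the style of Clarkson and Shor (1989). Our nested samples resemble skip lists (Pugh 1990), and our forecasts are damped versions of the estimator of Horvitz and Thompson (1952). Doubly exponential schedules, which our static policy uses, appear in learning with switching costs (Cesa-Bianchi et al. 2013). Hard instances in which many demand scales contribute equally to the benchmark are used by Dütting et al. (2026). Lemma 3 extends that device, and Proposition 3 is a two-sided variant of their example.

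## 2. Model and Preliminaries

**Technical Notation.** We write $[N]=\{1,\dots,N\}$ and $a\wedge b=\min\{a,b\}$. For a set $X$ of nodes, $d(X)=\sum_{i\in X}d_i$. The number $\log^*N$ counts the applications of $\log_2$ needed to bring $N$ to at most $1$.

### 2.1 Problem Set-up

**Model Primitives.** A depot and $N$ nodes are distinct points of a metric space. Let $T$ be the length of a shortest closed tour through all of them. A truck leaves the depot with supply $c>0$, visits every node exactly once, and returns. On visiting node $i$, it observes the demand $d_i>0$ and irrevocably allocates $\pi_i\in[0,d_i]$, subject to $\sum_i\pi_i\le c$. Driving past a node without stopping is not a visit and reveals nothing.

**Policies.** A policy chooses the route and the allocations, and may randomize. It is *static* if the whole route is chosen before any demand is observed, although its allocations may still adapt. General policies are called *dynamic*. A policy has *stretch* $\alpha$ if, for every demand vector, its route has length at most $\alpha T$ with probability one.

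**Objective.** Demands do not depend on the policy's random choices. With $S=d([N])$, the value of a policy and the hindsight optimum are
$$W(d)=\mathbb E\Big[\min_i\frac{\pi_i}{d_i}\Big],\qquad \mathrm{OPT}(d)=1\wedge\frac cS .$$

**Definition 1 (Guarantees).** A policy is *$\rho$-competitive* if $W(d)\ge\rho\,\mathrm{OPT}(d)$ for every $d$. For known distributions, define
$$\rho^{\rm dyn}(N,\alpha)=\inf\ \sup\ \frac{\mathbb E\,W(D)}{\mathbb E\,\mathrm{OPT}(D)} .$$
The infimum is over metrics with at most $N$ nodes, supplies $c$, and independent, positive, finitely supported demands $D$. The supremum is over policies of stretch $\alpha$. Define $\rho^{\rm stat}(N,\alpha)$ in the same way for static policies.

A $\rho$-competitive policy achieves ratio $\rho$ under every demand distribution. We prove our positive results in this stronger form.

### 2.2 Blocks and Surveys

Fix a shortest tour, and let $z_i\in(0,T)$ be the *position* of node $i$ along it. The distance between nodes $i$ and $j$ is at most $|z_i-z_j|$. The distance from $i$ to the depot is at most $z_i\wedge(T-z_i)\le T/2$. Our policies use only these facts. They can therefore be run on any available tour, with stretch measured against that tour.

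A *block* $B$ of length $\lambda$ is the set of nodes whose positions lie in a given half-open interval of length $\lambda$. A *survey* of $B$ visits all its nodes. At each node $i$, after seeing $d_i$, it announces a *forecast* $y_i>0$. We track
$$U=\sum_{i\in B}\frac{d_i}{y_i},\qquad Y=\max_{i\in B}y_i,\qquad \Lambda=\sum|z_i-z_j|,$$
where the last sum is over pairs of consecutively visited nodes. Given a supply $b$ and a parameter $u$, a survey defines the allocation
$$\pi_i=d_i\wedge\frac{b\,d_i}{u\,y_i}\wedge(\text{what remains of }b).\tag{1}$$
If $U\le u$, the last term never reduces the allocation, so every fill rate in $B$ is at least $1\wedge b/(uY)$. We control $U$ with the following bound.

**Lemma 1 (Sampling).** *If $J$ contains each node of $X$ independently with probability $p>0$, then*
$$\sum_{i\in X}\mathbb E\left[\frac{d_i}{d_i+d(J\setminus\{i\})}\right]\le\frac1p .$$

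**Definition 2 ($L$-Rule).** An *$L$-rule* serves any nonempty block $B$ of length $\lambda$ from any supply $b$ so that, for every demand vector:

- $\Lambda\le L\lambda$ with probability one;
- with probability at least $1/2$, every fill rate in $B$ is at least $1\wedge b/(1728\,d(B))$.

It is enough to apply such a rule to one short random block and then drive the tour.

**Lemma 2 (One Detour).** *For every $\varepsilon>0$, an $L$-rule yields a policy of stretch $2+\varepsilon$ that is $1/(6912\lceil L/\varepsilon\rceil)$-competitive. The policy is static if the rule's visiting order does not depend on the demands.*

### 2.3 Scenario Chains and Ladders

Our hard instances are easiest to describe as correlated scenarios. We then convert them into independent demands.

**Definition 3 (Chain).** A *chain* has levels $h=0,\dots,H$. Each level has a nonempty node set $A_h$ and a weight $w_h>0$, where $A_0$ contains all nodes and $\sum_hw_h=1$. Each node has a parameter $K_i>1$. With $\kappa_h=\prod_{i\in A_h}K_i$, we require
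$$\eta:=\sum_i\frac1{K_i}\le\frac12,\qquad \kappa_h\frac{w_{h-1}}{w_h}\ge2|A_h|\quad(h\ge1).\tag{2}$$
Set $s_h=\kappa_1\cdots\kappa_h/w_h$, $a_h=s_h/|A_h|$, and $c=a_0$. In *scenario* $d^h$, node $i$ has demand $a_g$, where $g$ is the largest level with $g\le h$ and $i\in A_g$. The *score* of a policy at level $h$ is $V_h=s_hW(d^h)/c$.

**Lemma 3 (Independent Realization).** *For every chain, all scores are at most $1$. Moreover, there are independent, positive, finitely supported demands $D$, with every scenario in their support, such that every policy satisfies*
$$\frac{\mathbb E\,W(D)}{\mathbb E\,\mathrm{OPT}(D)}\le2\sum_hw_hV_h+4\eta\max_{h\ge1}|A_h| .$$

A *ladder* is a sequence of disjoint nonempty node sets $C_1,\dots,C_m$, called *rungs*. Rung $t$ is *exposed* if the first node visited in $C_t\cup\dots\cup C_m$ belongs to $C_t$. At an exposed rung, the truck allocates without having seen any later rung.

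**Lemma 4 (Exposed Rungs).** *Fix a deterministic policy and a ladder.*

*(a) Whether rung $t$ is exposed, and if so the allocation to its first visited node, do not depend on the demands in later rungs.*

*(b) Suppose that in some chain $C_t=A_{h+t}$ and $|C_t|=q$ for all $t\in[m]$. Then the sum of $V_{h+t}$, over those $t$ for which rung $t$ is exposed in scenario $d^{h+t}$, is at most $q$.*

Proofs for this section are in Appendix A.

## 3. Dynamic Routing Policies

Proofs for this section are in Appendix B.

### 3.1 Stretch Above Two

The following procedure takes an interval $I$, a set $X$ of unvisited nodes positioned in $I$, and a depth $r$. It does nothing if $X$ is empty.

> **Survey$(I,X,r)$**
>
> 1. Form a sample $J$ that contains each node of $X$ independently with probability $1/3$. Halve $I$, and use a fair coin to label the halves $I_1$ and $I_2$. Let $J_1$ and $J_2$ be the parts of $J$ in these halves.
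> 2. Run Survey$(I_1,J_1,r+1)$.
> 3. Visit $J_2$ in order of position. Stop as soon as the demand observed in this step exceeds $d(J_1)$. Run Survey$(I_2,J_2',r+1)$ on the unvisited remainder $J_2'$ of $J_2$.
> 4. Visit $X\setminus J$ in order of position.
>
> A node visited directly in Step 3 or 4 receives the forecast $2^r$ times the total demand observed so far in $X$, including its own.

The second recursive call is needed only when the coin puts the lighter half first. Each call therefore has at most $3/2$ nonempty children on average, while intervals shrink by a factor of $2$. This keeps the travel bounded. The forecast multiplier $2$ lies between the branching rate $3/2$ and the thinning factor $3$, which keeps both $U$ and $Y$ bounded.

**Proposition 1 (Recursive Survey).** *Let $B$ be a nonempty block with interval $I$ of length $\lambda$. For every demand vector, Survey$(I,B,0)$ terminates with probability one, and*
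$$\mathbb EU\le16,\qquad \mathbb EY\le3\,d(B),\qquad \mathbb E\Lambda\le16\lambda .$$

**Proposition 2 (Hard Travel Limit).** *For every $\delta\in(0,1)$, a nonempty block can be served from supply $b$ with $\Lambda\le50\lambda/\delta$ so that, with probability at least $1-\delta$, all its fill rates are at least $1\wedge\delta^2b/(432\,d(B))$. In particular, $\delta=1/2$ gives a $100$-rule.*

**Theorem 1 (Constant Guarantee).** *In every metric, the following hold.*

*(a) For every $\varepsilon>0$, there is a dynamic policy of stretch $2+\varepsilon$ that is $10^{-6}(\varepsilon\wedge1)$-competitive.*

*(b) For every $\delta\in(0,1)$, there is a dynamic policy of stretch $1+50/\delta$ whose minimum fill rate is at least $\delta^2\,\mathrm{OPT}(d)/432$ with probability at least $1-\delta$, for every $d$.*

**Remark 1.** These policies hold back supply, but they can be made efficient. Run the policy on half of the supply, and use the other half to top up nodes on a first-come basis. This halves the guarantee and always distributes at least $(c\wedge S)/2$.

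### 3.2 Stretch Below Two

The second tour length in Theorem 1(a) pays for one trip to a random block and back. The next result shows that no fixed part of this cost can be saved.

**Theorem 2 (No Constant Guarantee Below Two).** *For all $1\le\alpha<2$ and all $N$,*
$$\rho^{\rm dyn}(N,\alpha)\le6\exp\left(-\frac{(2-\alpha)^2}{240}\log^*N\right).$$

*Proof sketch.* The nodes lie on a circle, and the scenarios are symmetric about the depot. Each side is cut into $M$ regions. In region $j$, demand climbs through $k_j$ rungs and may stop climbing at a random rung. If that rung is exposed, the truck cannot know that it is the last one. It then receives on average only $O(1/k_j)$ of the supply.

Later regions have larger demands, which lowers the benchmark. We choose $k_j$ so large that this cannot make up for the error. A route of stretch below two exposes rungs along a constant fraction of the circle, so it makes such an error with probability $1-e^{-\Omega(M)}$. The numbers $k_j$ form a tower, which allows $M=\Theta(\log^*N)$. ∎

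The iterated logarithm is the true rate.

**Theorem 3 (Any Slack Gives a Nearly Constant Guarantee).** *In every metric and for every $0<\varepsilon\le1$, there is a dynamic policy of stretch $1+\varepsilon$ that is $(\varepsilon/1728)^{1+\log^*N}$-competitive.*

The policy uses the following fact. Once total demand is known to within a factor $n$, a single pass loses only a factor $\log n$. Hence $\log^*N$ well-placed surveys suffice, and the policy guesses where to place them.

With no slack at all, choosing the route gains only a constant factor in the worst case.

**Proposition 3 (Shortest Tours).** *For all $N$, we have $1/N\le\rho^{\rm stat}(N,1)\le\rho^{\rm dyn}(N,1)\le12/N$.*

## 4. Static Routing Policies

Static routes let agencies plan around a known schedule. In the worst case, they require a stretch that grows with $N$. Proofs for this section are in Appendix C.

**Theorem 4 (Static Routes).** *Let $N\ge1024$.*

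*(a) For every $\alpha\ge1$,*
$$\rho^{\rm stat}(N,\alpha)\le\frac{18\alpha}{\lfloor\log_3\log_2(N/2)\rfloor}.$$

*(b) In every metric and for every $\varepsilon>0$, there is a static policy of stretch $2+\varepsilon$ that is $\Omega(1\wedge\varepsilon/\log\log N)$-competitive.*

*In particular, $\rho^{\rm stat}(N,\alpha)=\Theta(1\wedge\alpha/\log\log N)$ uniformly over $\alpha\ge3$.*

*Proof sketch.* For (a), we place ladders at about $\log\log N$ widely separated spatial scales. To do well at a given scale, the route must jump over many rungs of that scale. The length of one jump is useful at essentially one scale, so a fixed route must pay for each scale separately. For (b), we sweep a block $O(\log\log N)$ times, visiting ever denser samples. ∎

Part (a) allows arbitrary allocation rules. It covers every method of fixing the order from the distributions, provided that the route meets the cap.

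**Corollary 1 (Unbounded Adaptivity Gap).** *Fix $\alpha>1$. There are instances with at most $N$ nodes and independent known demands on which the best dynamic policy of stretch $\alpha$ beats every static policy of stretch $\alpha$ by a factor of at least $(\log\log N)^{1-o(1)}$. For $\alpha>2$, the factor is $\Omega(\log\log N)$.*

## 5. Conclusion

Slightly more than twice the shortest tour suffices for a constant ex-post fairness guarantee, with no demand model. Any fixed stretch below two does not suffice, even with independent known demands. No fixed stretch suffices for a route chosen before departure.

These results are worst-case and asymptotic. We have not optimized the constants, and the hard instances have very scarce supply and demands of enormous range. The threshold also relies on the cap being hard. If only *expected* length is limited to $(1+\varepsilon)T$, for $0<\varepsilon\le1$, one can run the stretch-$3$ policy with probability $\varepsilon/2$ and otherwise drive the tour. This gives ratio $\Omega(\varepsilon)$.

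Open questions include whether $\alpha=2$ itself admits a constant guarantee, the exact static rate for $1<\alpha\le2$, and the best constant in Theorem 1.

## Appendix A. Proofs of the Basic Properties in Section 2

**Proof of Lemma 1.** The event $i\in J$ is independent of $J\setminus\{i\}$. Hence $p$ times the $i$-th term is the expectation of $d_i/d(J)$ on the event $i\in J$. Summing over $i$ gives $\Pr(J\ne\emptyset)\le1$. ∎

**Proof of Lemma 2.** Cut $[0,T)$ into $M=\lceil L/\varepsilon\rceil$ equal intervals, and choose one of the resulting blocks $B$ uniformly at random. Serve $B$ by the $L$-rule with supply $c/2$. Then visit the other nodes in tour order, giving node $i$ the fill rate
$$1\wedge\frac{c\,d(B)}{2R_i^2},$$
where $R_i$ is the total demand observed so far, including $d_i$. If $B$ is empty, this allocates nothing.

*Length.* Reaching $B$ costs at most $T/2$, and serving it costs at most $LT/M\le\varepsilon T$. The rest costs no more than returning to the depot and driving the tour, which is at most $3T/2$.

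*Supply.* For nonempty $B$, we have $d_i/R_i^2\le1/(R_i-d_i)-1/R_i$. These terms telescope to at most $1/d(B)$, so the second phase uses at most $c/2$.

*Value.* Outside $B$, fill rates are at least $\mathrm{OPT}(d)\,d(B)/(2S)$. With probability at least $1/2$, fill rates inside $B$ are at least $\mathrm{OPT}(d)/3456$. Given $B$, the value is therefore at least $\mathrm{OPT}(d)\,d(B)/(6912S)$. Finally, $\mathbb E\,d(B)=S/M$. ∎

**Proof of Lemma 3.** By (2), $s_h\ge2|A_h|s_{h-1}$. Thus $a_h\ge2s_{h-1}>a_{h-1}$, and the total demand in scenario $d^h$ lies between $s_h$ and $\sum_{g\le h}s_g\le2s_h$. Since $c=a_0\le s_h$,
$$\frac c{2s_h}\le\mathrm{OPT}(d^h)\le\frac c{s_h}.$$
In particular, $V_h\le1$.

Let the $D_i$ be independent. Node $i$ takes the values $a_g$ with $i\in A_g$, and each value is $K_i$ times as likely as the next smaller one. Put $p_h=\Pr(D=d^h)$. Passing from $d^{h-1}$ to $d^h$ moves exactly the nodes of $A_h$ to their next values, so
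$$p_h=p_0\kappa_1\cdots\kappa_h=p_0w_hs_h .$$
Keeping only the scenarios gives $\mathbb E\,\mathrm{OPT}(D)\ge p_0c/2$.

The event $\max_iD_i\le a_h$ is the event that $D\le d^h$ coordinatewise. Summing a geometric series in each coordinate bounds its probability by
$$p_h\prod_i(1-1/K_i)^{-1}\le\frac{p_h}{1-\eta}\le(1+2\eta)p_h .$$
So the event $\{\max_iD_i=a_h,\ D\ne d^h\}$ has probability at most $2\eta p_h$, and it is empty for $h=0$. On this event, the minimum fill rate is at most $c/a_h=c|A_h|/s_h$. Therefore
$$\mathbb E\,W(D)\le p_0c\Big(\sum_hw_hV_h+2\eta\sum_{h\ge1}w_h|A_h|\Big).$$
Dividing by $p_0c/2$ proves the lemma. ∎

**Proof of Lemma 4.** (a) Before it first visits $C_t\cup\dots\cup C_m$, the policy has seen no demand in that set. The node at which it enters therefore does not depend on these demands. If this node is in $C_t$, the allocation there is made before any later rung is seen.

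(b) Scenarios $d^{h+t}$ and $d^{h+m}$ differ only on rungs after $t$. Suppose rung $t$ is exposed in $d^{h+t}$ and its first visited node receives $x_t$. By (a), that node also receives $x_t$ in $d^{h+m}$. Feasibility in $d^{h+m}$ gives $\sum_tx_t\le c$. Also, $V_{h+t}\le s_{h+t}x_t/(a_{h+t}c)=qx_t/c$. Summing over $t$ proves the claim. ∎

Scores are averages over a policy's random seed, and a chain has finitely many scenarios. When bounding $\sum_hw_hV_h$ below, we may therefore assume that the policy is deterministic and meets the cap in every scenario.

## Appendix B. Proofs of the Dynamic Routing Results in Section 3

### B.1 The Constant Guarantee

**Proof of Proposition 1.** We count only calls with $X\ne\emptyset$. A node reaches depth $r$ only if it is sampled $r$ times, which has probability at most $3^{-r}$. This gives termination.

The recursive call in Step 3 is nonempty only if $d(J_2)>d(J_1)$. Given the history and $J$, the fair coin makes this happen with probability at most $1/2$. Hence
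$$\mathbb E[\text{number of calls at depth }r]\le(3/2)^r.\tag{3}$$

*Bound on $U$.* Condition on the history at the start of a call at depth $r$. In Step 3, we have $y_i\ge2^r(d(J_1)+d_i)$. The nodes visited directly in this step, other than the last, have total demand at most $d(J_1)$. They contribute at most $2^{-r}$ to $U$, and so does the last node.

In Step 4, we have $y_i\ge2^r(d(J)+d_i)$. By Lemma 1, the expected contribution of this step is at most
$$2^{-r}\cdot\frac23\sum_{i\in X}\mathbb E\left[\frac{d_i}{d_i+d(J\setminus\{i\})}\right]\le2\cdot2^{-r}.$$
With (3), $\mathbb EU\le4\sum_r(3/4)^r=16$.

*Bound on $Y$.* Let $S_r$ be the total demand of the nodes that reach depth $r$. Every forecast made at depth $r$ is at most $2^rS_r$, and $\mathbb ES_r\le3^{-r}d(B)$. Thus $\mathbb EY\le\sum_r(2/3)^rd(B)=3\,d(B)$.

*Bound on $\Lambda$.* Consider a walk on the line that starts and ends every call at the left endpoint of its interval. Within one call, moving between the left endpoints of $I,I_1,I_2,I$ costs $|I|$. Sweeping out and back costs at most $|I|$ in Step 3 and $2|I|$ in Step 4. A call at depth $r$ thus costs at most $4\cdot2^{-r}\lambda$, excluding its children. The walk passes through the nodes in the order of their visits, so its length bounds $\Lambda$. By (3), $\mathbb E\Lambda\le16\lambda$. ∎

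**Proof of Proposition 2.** Run the survey and allocate by (1) with $u=48/\delta$. If the next move would take the accumulated travel above $48\lambda/\delta$, abandon the survey. Visit the remaining nodes in order of position, allocating nothing. This adds at most $2\lambda$, so $\Lambda\le50\lambda/\delta$.

By Markov's inequality and a union bound, the uninterrupted survey satisfies
$$U\le48/\delta,\qquad Y\le9\,d(B)/\delta,\qquad \Lambda\le48\lambda/\delta$$
with probability at least $1-\delta$. On this event the survey is not abandoned, and $uY\le432\,d(B)/\delta^2$. ∎

**Proof of Theorem 1.** For (a), apply Lemma 2 with $L=100$. We have $\lceil100/\varepsilon\rceil\le101/(\varepsilon\wedge1)$ and $6912\cdot101<10^6$. For (b), apply Proposition 2 with $B=[N]$, $\lambda=T$ and $b=c$. The trips from and to the depot add at most $T$. ∎

### B.2 Proof of Theorem 2

Let $\gamma=2-\alpha\in(0,1]$ and $M=\lfloor(\log^*N)/3\rfloor$. Since $5e^{1/80}<6$, it suffices to prove
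$$\rho^{\rm dyn}(N,\alpha)\le5e^{-\gamma^2M/80}.\tag{4}$$
The right side exceeds $1$ if $M<4/\gamma$. We therefore assume $M\ge4/\gamma\ge4$.

**Step 1: The metric.** Set $G_M=1$ and $k_M=4^M$. For $j=M-1,\dots,1$, set
$$P_j=\prod_{i>j}(k_i+1),\qquad G_j=2^Mk_{j+1}^{4P_j},\qquad k_j=4^MG_j .$$
Place the depot on a circle of circumference $2M+2$, with distances measured along the circle. For $j\in[M]$ and $t\in[k_j]$, rung $(j,t)$ consists of the two points at distance $j+(t-1)/k_j$ from the depot. These points are the nodes. The rungs form one ladder, ordered by distance from the depot. *Region* $j$ consists of the rungs $(j,\cdot)$. Clearly $T\le2M+2$.

To count the nodes, fix $j<M$ and put $\ell=\log_2k_{j+1}\ge2M\ge8$. Then $P_j\le2^{\ell(\ell+1)/2}$, so
$$\log_2k_j=3M+4P_j\ell\le2^{\ell^2}\le2^{k_{j+1}}.$$
Thus $\log^*k_j\le\log^*k_{j+1}+2$. Also $\log^*k_M\le M$. The number of nodes is at most $2Mk_1\le2^{k_1}$, so its iterated logarithm is at most $3M-1<\log^*N$. There are therefore fewer than $N$ nodes.

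**Step 2: Short routes expose many rungs.** For a given route, let $F$ be the sum of $1/k_j$ over its exposed rungs $(j,t)$. The corresponding sum over all rungs is $M$. We claim that the route has length at least $4M-2F$.

Replace each move by a shortest arc. This gives a closed walk on the cycle formed by the depot and the nodes. Every edge of this cycle has length at most $1$. Each vertex is entered as often as it is left, so all edges are crossed a number of times of the same parity.

*Case I: even parity.* The walk reaches every vertex, so at most one edge is unused. Its length is at least $2(2M+1)\ge4M$.

*Case II: odd parity.* Every edge is crossed once or at least three times. The last rung is always exposed. Hence each unexposed rung $(j,t)$ has two *forward edges*, each of length $1/k_j$, leading to the next rung. Call an unexposed rung *cheap* if both of its forward edges are crossed exactly once.

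For a cheap rung, the walk enters the arc beyond it exactly once, say on the left, and leaves on the right. Since the rung is unexposed, its left node is served after this excursion. Every edge between the depot and that node is then crossed at least three times: before the excursion, on the way back to serve the node, and on the return to the depot. So no earlier rung is cheap.

It follows that at most one rung is cheap. Every other unexposed rung has a forward edge crossed at least three times. The length is therefore at least $(2M+2)+2(M-F-1)=4M-2F$, which proves the claim.

A route of stretch $\alpha$ has length at most $\alpha(2M+2)$. Hence
$$F\ge\gamma M-2\ge\gamma M/2.\tag{5}$$

**Step 3: The chain.** The levels are the vectors $x\in\prod_j\{0,\dots,k_j\}$ in lexicographic order. For $x\ne0$, let $A_x$ be rung $(j,x_j)$, where $j$ is the last nonzero coordinate of $x$. Nodes in region $j$ have $K_i=k_j^2$. Thus $\kappa_x=k_j^4$, and
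$$\eta=\sum_j2/k_j\le2M4^{-M}\le1/2 .$$

To define the weights, put $\zeta=\gamma/20$ and $\theta_j=\zeta/k_j$. Take independent coins $\xi_{j,t}\sim\mathrm{Bernoulli}(\theta_j)$ for $0\le t\le k_j$. Let $X_j$ be the first $t$ with $\xi_{j,t}=1$, or $k_j$ if there is none. Set $w_x=\Pr(X=x)=\prod_jf_j(x_j)$, where
$$f_j(t)=\theta_j(1-\theta_j)^t\quad(t<k_j),\qquad f_j(k_j)=(1-\theta_j)^{k_j}\ge1-\zeta .$$
These formulas give
$$f_j(t-1)\ge\theta_jf_j(t),\qquad f_j(k_j)\ge f_j(0),\qquad f_j(0)\le2f_j(t).\tag{6}$$

The predecessor of $x=(x_1,\dots,x_j,0,\dots,0)$, with $x_j\ge1$, is $x^-=(x_1,\dots,x_j-1,k_{j+1},\dots,k_M)$. By (6),
$$\kappa_x\frac{w_{x^-}}{w_x}\ge k_j^4\theta_j=\zeta k_j^3\ge\frac{64^M}{5M}\ge4 .$$
So (2) holds.

Fix a deterministic policy of stretch $\alpha$ and run it on the random scenario $d^X$. We must bound $\sum_xw_xV_x=\mathbb EV_X$.

**Step 4: What the policy knows.** The nonzero levels whose set is rung $(j,t)$ have the form $(x_1',\dots,x_{j-1}',t,0,\dots,0)$. Whether such a level is at most $X$ depends only on $X_1,\dots,X_{j-1}$ and on whether $X_j\ge t$. The demand at rung $(j,t)$ is therefore determined by the coins that strictly precede $\xi_{j,t}$ in lexicographic order. The same holds for the demands at all earlier rungs.

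Let $e_{j,t}$ be the indicator that rung $(j,t)$ is exposed and $X_j\ge t$. When $e_{j,t}=1$, let $\pi_{j,t}$ be the allocation to the rung's first visited node. Otherwise let $\pi_{j,t}=0$. By Lemma 4(a), both quantities are determined by the coins preceding $\xi_{j,t}$.

Say that the policy is *caught* at $(j,t)$ if $e_{j,t}\xi_{j,t}=1$.

**Step 5: A policy that is caught scores little.** If the policy is caught at $(j,t)$, then $X_j=t$. Each node of that rung has demand $s_{X'}/2$, where $X'=(X_1,\dots,X_j,0,\dots,0)$.

We claim that $s_X\le G_js_{X'}$. This is trivial for $j=M$. For $j<M$, there are fewer than $P_j$ levels $x$ with $X'<x\le X$, and each has $\kappa_x\le k_{j+1}^4$. Also $w_{X'}/w_X\le2^M$ by (6). The claim follows from the definition of $s$.

Hence $V_X\le2G_j\pi_{j,t}/c$ when the policy is caught at $(j,t)$. Since $\xi_{j,t}$ is independent of $\pi_{j,t}$ and $\sum_t\pi_{j,t}\le c$,
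$$\mathbb E\big[V_X\mathbf 1\{\text{caught}\}\big]\le\sum_j\frac{2G_j\theta_j}{c}\,\mathbb E\sum_t\pi_{j,t}\le2M4^{-M}.\tag{7}$$

**Step 6: The policy is almost always caught.** By Step 4, the partial products of
$$\prod_{j\in[M]}\ \prod_{t\in[k_j]}\frac{1-e_{j,t}\xi_{j,t}}{1-e_{j,t}\theta_j},$$
taken in lexicographic order, form a nonnegative martingale of mean $1$. If the policy is never caught, the full product is at least $\exp(\sum_{j,t}e_{j,t}\theta_j)$.

Let $Z$ be the number of regions in which some coin equals $1$. In every other region, $X_j=k_j$, so all exposed rungs have $e_{j,t}=1$. Each region contributes at most $1$ to $F$. Thus $\sum_{j,t}e_{j,t}\theta_j\ge\zeta(F-Z)$. By (5) and Markov's inequality,
$$\Pr(\text{never caught},\ Z<\gamma M/4)\le e^{-\zeta\gamma M/4}=e^{-\gamma^2M/80}.$$
The variable $Z$ is a sum of $M$ independent indicators, each of mean at most $(k_j+1)\theta_j\le2\zeta$. Applying Markov's inequality to $2^Z$ gives
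$$\Pr(Z\ge\gamma M/4)\le e^{2\zeta M}2^{-\gamma M/4}\le e^{-\gamma M/20}.$$

Since $V_X\le1$, these bounds and (7) give $\mathbb EV_X\le2e^{-\gamma^2M/80}+2M4^{-M}$. Lemma 3 now yields
$$\rho^{\rm dyn}(N,\alpha)\le4e^{-\gamma^2M/80}+20M4^{-M}.$$
For $M\ge4$, the last term is at most $e^{-M/80}$. This proves (4). ∎

### B.3 Proof of Theorem 3

The case $N=1$ is trivial. Otherwise let $m=\log^*N$, $n_1=N$ and $n_{j+1}=\max\{1,\log_2n_j\}$, so that $n_{m+1}=1$. Cut the tour into $M=m\lceil101/\varepsilon\rceil$ blocks of length $\lambda=T/M$. Put $b=c/(2m+1)$.

**The policy.** Choose a nondecreasing sequence of blocks $B_1\le\dots\le B_m$ uniformly among all such sequences. Serve all blocks in tour order. Serve each chosen block by the $100$-rule, with its own supply $b$.

The remaining nodes form segments $0,\dots,m$, some possibly empty. Segment $0$ precedes $B_1$, segment $m$ follows $B_m$, and any other segment $j$ lies strictly between $B_j$ and $B_{j+1}$. Each segment has its own supply $b$ and is visited in order of position. In segment $0$, allocate $d_i\wedge b/N$. In segment $j\ge1$, use the fill rate
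$$1\wedge\frac b{n_{j+1}R_i}$$
for as long as the segment's supply lasts. Here $R_i$ is again the total demand observed so far, including $d_i$.

**Length.** Crossing a chosen block costs at most $102\lambda$ instead of $\lambda$. The route therefore has length at most $T+101m\lambda\le(1+\varepsilon)T$.

**Value.** Call the choice *correct* if each $B_j$ is the first block by whose end the cumulative demand is at least $S/n_j$. Exactly one sequence is correct. The number of sequences is
$$\binom{M+m-1}m\le\left(\frac{e(M+m)}m\right)^m\le\left(\frac{280}\varepsilon\right)^m .$$

Suppose the choice is correct. In segment $0$, every demand is below $S/N$. Before segment $j\ge1$ begins, the observed demand is at least $S/n_j$. Over that segment,
$$\sum_i\frac{d_i}{R_i}\le\sum_i\ln\frac{R_i}{R_i-d_i}\le\ln n_j\le n_{j+1},$$
so its supply suffices. Moreover, $R_i\le S/n_{j+1}$ throughout segment $j$. All nodes in segments thus have fill rate at least $1\wedge b/S$.

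With probability at least $2^{-m}$, every application of the $100$-rule also succeeds. Using $2m+1\le3^m$,
$$\frac{W(d)}{\mathrm{OPT}(d)}\ge\frac{(\varepsilon/560)^m}{1728(2m+1)}\ge\left(\frac\varepsilon{1728}\right)^{m+1}.\qquad∎$$

### B.4 Proof of Proposition 3

Driving the tour and allocating $d_i\wedge c/N$ is static and $1/N$-competitive.

For the upper bound, we may assume $N\ge2$. Let $m=\lfloor N/2\rfloor$, and place the depot and $2m$ nodes at unit spacing on a circle. A route of stretch $1$ makes only unit moves, so it goes once around. Let rung $t$ consist of the two nodes at distance $t$ from the depot. In either direction, every rung is exposed.

Use these rungs as levels $1,\dots,m$ of a chain, with all weights $1/(m+1)$ and all $K_i=K$. Condition (2) holds for large $K$. By Lemma 4(b) and $V_0\le1$, we have $\sum_hw_hV_h\le3/(m+1)$. Letting $K\to\infty$ in Lemma 3 gives $\rho^{\rm dyn}(N,1)\le6/(m+1)\le12/N$. ∎

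## Appendix C. Proofs of the Static Routing Results in Section 4

### C.1 Proof of Theorem 4(a)

**The instance.** Let $Q+1=\lfloor\log_3\log_2(N/2)\rfloor\ge2$. Put $q_u=2^{3^u}$, so that $q_{u+1}=q_u^3$. Place the depot and $n=2q_{Q+1}\le N$ nodes at unit spacing on a circle. Then $T=n+1$.

For each *scale* $u\in[Q]$, divide the nodes into *windows* of $2q_u^3$ consecutive nodes. Make each window a ladder with $q_u^2$ rungs. Rung $t$ consists of the $t$-th group of $q_u$ nodes from each end of the window. Scale $u$ thus has $n/(2q_u)$ rungs, each of size $2q_u$.

Form a chain whose nonzero levels list all rungs of all scales. The rungs of each window appear consecutively and in order. Give weight $1/(Q+1)$ to level $0$. Divide the same weight equally among the rungs of each scale. Take all $K_i=K$, with $K$ large enough for (2).

Fix a deterministic static policy of stretch $\alpha$. Its route is the same in every scenario. Let $\phi_u$ be the fraction of scale-$u$ rungs that are unexposed. By Lemma 4(b), the scores of the exposed rungs of one window sum to at most $2q_u$. All scores are at most $1$, so the average score at scale $u$ is at most $\phi_u+2/q_u$. Since $\sum_u2/q_u\le1$,
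$$\sum_hw_hV_h\le\frac{2+\sum_u\phi_u}{Q+1}.\tag{8}$$

**Charging unexposed rungs to mileage.** Rung $t$ and the later rungs of its window form an arc of the circle. If rung $t$ is unexposed, charge it to the move that first visits a node of this arc. That move ends in a later rung of the same window.

Suppose that $k\ge1$ rungs of scale $u$ are charged to a move of length $\ell$. They all lie in the window where the move ends, so $k\le q_u^2$. The move starts outside the arc of the earliest of them, so it passes over $q_u$ nodes of each. Hence $kq_u\le\ell$. It follows that
$$\phi_u\le\frac2n\sum_{\text{moves}}\mathbf 1\{\ell\ge q_u\}\,(\ell\wedge q_{u+1}).$$

Now fix a move and sum over $u$. At most one scale has $q_u\le\ell<q_{u+1}$, and it contributes $\ell$. The scales with $q_{u+1}\le\ell$ contribute at most $2\ell$ in total. Therefore
$$\sum_u\phi_u\le\frac6n\,\alpha(n+1)\le7\alpha .$$
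By (8), $\sum_hw_hV_h\le9\alpha/(Q+1)$. Letting $K\to\infty$ in Lemma 3 completes the proof. ∎

### C.2 Proof of Theorem 4(b)

Let $p_0=1$ and $p_{k+1}=p_k^{3/2}/16$. Let $m$ be the first index with $p_m\le1/N$. Then $m=O(\log\log N)$. Also $p_k\le16^{-k}$, so $\sum_kp_k^{1/4}\le2$.

Given a nonempty block $B$, draw independent uniform labels $\tau_i\in(0,1]$. Put $J_k=\{i\in B:\tau_i\le p_k\}$ for $k\le m$, and $J_{m+1}=\emptyset$. For $k=m,\dots,0$, *sweep* $k$ visits $J_k\setminus J_{k+1}$ in order of position. Its forecasts are $p_k^{-3/4}$ times the demand observed so far in $B$, including the current node. The order does not depend on the demands, and $\Lambda\le2(m+1)\lambda$.

Forecasts in sweep $k$ are at most $p_k^{-3/4}d(J_k)$. Hence
$$\mathbb EY\le\sum_kp_k^{1/4}d(B)\le2\,d(B).$$

Sweep $m$ contributes at most $\mathbb E|J_m|\le1$ to $\mathbb EU$. For $k<m$, all of $J_{k+1}$ has been visited before sweep $k$ begins. The event $i\in J_k$ is independent of $J_{k+1}\setminus\{i\}$. By Lemma 1, sweep $k$ contributes at most
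$$p_k^{3/4}\,p_k\sum_{i\in B}\mathbb E\left[\frac{d_i}{d_i+d(J_{k+1}\setminus\{i\})}\right]\le\frac{p_k^{7/4}}{p_{k+1}}=16p_k^{1/4}.$$
Thus $\mathbb EU\le33$.

By Markov's inequality, with probability at least $1/2$ we have both $U\le132$ and $Y\le8\,d(B)$. Since $132\cdot8\le1728$, allocating by (1) with $u=132$ gives a $2(m+1)$-rule. Lemma 2 turns it into the required static policy. ∎

### C.3 Proof of Corollary 1

On the instances of Appendix C.1 with $K$ large, every static policy of stretch $\alpha$ earns an $O(1/\log\log N)$ fraction of $\mathbb E\,\mathrm{OPT}(D)$. On the same instances, Theorem 3 gives a dynamic policy of stretch $\alpha$ that earns a fraction $2^{-O(\log^*N)}=(\log\log N)^{-o(1)}$. For $\alpha>2$, Theorem 1(a) gives a constant fraction. ∎
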